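# Time-parametric control with one input: Absolute continuity of the minimal energy up to a single jump

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a linear time-invariant system with one scalar control, we study the least $L^2$-energy that brings a given state to rest, as a function of the controlling time. No observability inequality, gap condition or Riesz basis is assumed.

We prove that on every compact interval where this energy is finite, it is absolutely continuous except for at most one jump. The time at which a jump can occur depends only on the system. Away from that time, the optimal values and optimal controls of the truncated moment problems converge uniformly.

With two controls, the minimal energy can have infinitely many jumps.

**Keywords:** time-minimal control, moment problems, optimal value function, absolute continuity, uniform convergence, Hölder condition, Beurling–Malliavin density

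## 1. Introduction

A vibrating or diffusive medium is to be brought to rest by a single actuator, as quickly as a bound on the $L^2$-norm of the control allows. Following Russell (1967), one describes the successful controls by countably many moment equations. One minimizes the norm for each fixed time and looks for the time at which the optimal value reaches the bound (see Krabs, 1992). In computations, only the first $N$ equations are kept.

This method depends on the continuity of the optimal value function. If that function jumps across the bound, there is no root, the time-minimal control is not unique, and continuous approximations cannot converge uniformly.

Gugat (1999) proved continuity and uniform convergence when the moment functions form a Riesz sequence. He obtained Hölder and Lipschitz estimates under additional regularity assumptions on the optimal solution, and proposed a Newton method in Gugat (2000). The relation between minimal time and minimal norm has also been studied for null controllable evolution equations (Gozzi and Loreti, 1999; Wang and Zuazua, 2012). The usual proof of continuity cuts off the end of a control and uses a controllability estimate to repair the error.

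Many systems have no such estimate, although many of their states can be steered to rest. Examples are networks of strings without a spectral gap (Dáger and Zuazua, 2006) and the heat equation with a point control below its minimal time (Dolecki, 1973). For these systems, an arbitrarily small error may be impossible to repair.

In this paper we show that for one scalar control, time invariance replaces the controllability estimate. Let $\tau\in[0,\infty]$ be the infimum of the durations of nonzero controls that lead from rest to rest. On any compact interval of times in which the given state can be steered to rest, we prove the following.

* The minimal energy is absolutely continuous apart from a possible jump at $\tau$ (Theorem 6.1).
* For the more general objective function of Gugat (1999), the optimal values and controls are continuous away from $\tau$, and their discretizations converge locally uniformly there (Theorem 7.1).
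* If the interval lies beyond $\tau$ and some feasible control for its left endpoint has positive Sobolev regularity, the minimal energy is Hölder continuous (Theorem 8.1).

The jump at $\tau$ can occur. With two controls there can be infinitely many jumps (Theorem 9.1).

The main tool is Theorem 5.1. It says that an $H^1$-control from rest to rest, of duration greater than $\tau$, can be shortened by $h$ with an error $O(h)$, while all moment equations remain exactly satisfied. For small $h$, the constant depends only on the ratio of $\tau$ to the duration.

To our knowledge, even continuity is new in this generality. The closest results come from complex analysis. Aleman, Baranov and Belov (2015) proved spectral synthesis for differentiation-invariant subspaces of $C^\infty$ below the critical density and showed that it can fail at that density; see also Baranov, Belov and Borichev (2013). The time $\tau$ plays a similar role here, but we need a quantitative $L^2$-estimate up to the endpoints. Bessonov (2018) proved absolute continuity of a related extremal function for even sampling measures, that is, under a two-sided norm estimate.

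The splitting of convolutions in Section 5 comes from the theory of mean periodic functions (Kahane, 1959), and the operator used there is related to the convolutions of Dimovski (1990). Section 8 uses the hole-filling argument of Widman (1971).

## 2. Notation and assumptions

Functions are complex-valued. We regard $L^2(I)$ as a subspace of $L^2(\mathbb R)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The norm of the restriction to $(0,T)$ is $\|\cdot\|_{(0,T)}$, and the $L^1$-norm is $\|\cdot\|_1$. We write
$$\hat u(z)=\int u(t)e^{-izt}\,dt,\qquad e_\xi(t)=e^{i\xi t}.$$

For a compact operator $L$ with singular values $s_1(L)\ge s_2(L)\ge\dots$, let $\pi_n(L)=s_1(L)\cdots s_n(L)$. We use two classical facts.

**(F1)** We have $\pi_n(L_1L_2)\le\pi_n(L_1)\pi_n(L_2)$. For orthonormal systems $(p_j)$ and $(q_i)$ of length $n$, we have $|\det(\langle Lp_j,q_i\rangle)|\le\pi_n(L)$ (Gohberg and Krein, 1969, Chapter II).

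**(F2)** There is an absolute constant $C$ such that for $a\in l^1(\mathbb Z)$ and $\delta>0$,
$$\#\Big\{n:\Big|\sum_{l\ne n}\frac{a_l}{l-n}\Big|>\delta\Big\}\le \frac{C\|a\|_{l^1}}{\delta}.$$
This is the discrete form of Kolmogorov's inequality (see Hunt, Muckenhoupt and Wheeden, 1973).

The system is given by sequences $k=(k_j)_{j\in\mathbb N}$ and $y=(y_j)_{j\in\mathbb N}$ of continuous functions on $[0,\infty)$, the impulse response and the free motion. We put $k=0$ on $(-\infty,0)$. A scalar control $u$ produces the state $y+k*u$. The controls that reach rest at time $T$ form the set
$$U(T)=\Big\{u\in L^2(0,T):\ y_j(T)+\int_0^Tk_j(T-t)u(t)\,dt=0\ \text{ for all }j\Big\}. \tag{1}$$

Let $0<\underline T<\overline T$. We make two assumptions.

**(H0)** There is a control $u_0\in U(\underline T)$.

**(H1)** Rest persists. That is, if $T>0$, $u\in L^2(0,T)$, $x$ is either $k*u$ or $y+k*u$, and $x(T)=0$, then $x(t)=0$ for all $t\ge T$.

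EXAMPLE 2.1 Let $\lambda_j$ and $c_j$ be arbitrary complex numbers, $k_j(t)=e^{\lambda_jt}$ and $y_j(t)=-c_je^{\lambda_jt}$. Then (H1) holds, and (1) is the moment problem $\int_0^Tu(t)e^{-\lambda_jt}dt=c_j$.

EXAMPLE 2.2 Consider $\dot x=Ax+Bu$, $x(0)=x_0$, where $A$ generates a $C_0$-semigroup on a separable Banach space $X$ and $B,x_0\in X$. Choose $\psi_j\in X^*$ that separate points, and put $k_j(t)=\psi_j(e^{tA}B)$ and $y_j(t)=\psi_j(e^{tA}x_0)$. Then (H1) holds. Boundary and point controls are included by taking an extrapolation space for $X$.

As in Gugat (1999), let $b\in L^2(0,\overline T)$ and $\beta\in\mathbb R$. Let $S$ be a bounded invertible operator on $L^2(0,\overline T)$ such that $S$ and $S^{-1}$ are causal: the restriction of the image to $(0,T)$ depends only on the restriction of the argument to $(0,T)$. Then
$$u=1_{(0,T)}S^{-1}\big(1_{(0,T)}Su\big)\qquad\text{for }u\in L^2(0,T). \tag{2}$$

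## 3. The problem

For $T\in[\underline T,\overline T]$, problem $P_\infty(T)$ is
$$\min\ J(T,u)=\|Su-b\|^2_{(0,T)}-\beta^2\quad\text{s.t.}\quad u\in U(T).$$
Its value is $\omega(T)$. The minimal energy is
$$\varphi(T)=\min\{\|u\|^2:u\in U(T)\}.$$

For a compact interval $I$, the space of *neutral controls* is
$$\mathcal N(I)=\{u\in L^2(I):\ k*u=0\text{ outside }I\}.$$
Let $\Pi_T$ be the orthogonal projection onto $\mathcal N([0,T])$. By (H0) and (H1), for $T\ge\underline T$ we have
$$U(T)=u_0+\mathcal N([0,T]),\qquad \varphi(T)=\|u_0\|^2-\|\Pi_Tu_0\|^2. \tag{3}$$

The *critical time* is
$$\tau=\inf\{T>0:\mathcal N([0,T])\ne\{0\}\}\in[0,\infty].$$
In Example 2.1, it is the supremum of the lengths of intervals on which the exponentials are complete. If $\lambda_j=i\mu_j$ with distinct real $\mu_j$, it equals $2\pi$ times the Beurling–Malliavin density of $(\mu_j)$ (Beurling and Malliavin, 1967). Our proofs do not use this formula.

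LEMMA 3.1 *The spaces $\mathcal N(I)$ are closed and have the following properties.*

*(a) $\mathcal N(\bigcap I_\iota)=\bigcap\mathcal N(I_\iota)$ for every family of intervals. In particular, $\mathcal N(I)$ increases with $I$.*

*(b) Let $u\in\mathcal N(I)$. Then $u(\cdot-p)\in\mathcal N(I+p)$ for $p\in\mathbb R$, and $u*\gamma\in\mathcal N(I+I')$ for $\gamma\in L^1(I')$.*

*(c) If $v\in\mathcal N(I)\cap H^1(\mathbb R)$, then $v'\in\mathcal N(I)$.*

**Proof.** Each functional $u\mapsto(k_j*u)(t)$ is continuous on $L^2(I)$. The definition only restricts the supports of $u$ and $k*u$. Convolution with $k$ commutes with translation, convolution and differentiation. □

## 4. The discretized problem

Problem $P_N(T)$ is obtained from $P_\infty(T)$ by keeping the equations with $j\le N$ in (1). By (2) and (3), it has a unique solution $u_N(T)$ for each $N\in\mathbb N\cup\{\infty\}$. Its value $\omega_N(T)$ increases with $N$, and $\omega_\infty=\omega$.

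LEMMA 4.1 (LOWER SEMICONTINUITY) *Let $T_n\to T$ in $[\underline T,\overline T]$ and $N_n\to\infty$ in $\mathbb N\cup\{\infty\}$. The sequence $u_{N_n}(T_n)$ is bounded. If a subsequence converges weakly to $u$, then $u\in U(T)$, and $J(T,u)\le\liminf\omega_{N_n}(T_n)$ along that subsequence. In particular,*
$$\omega(T)\le\liminf_{n\to\infty}\omega_{N_n}(T_n).$$

**Proof.** The control $u_0$ is feasible for all these problems, so (2) gives boundedness. Since $k_j(T_n-\cdot)\to k_j(T-\cdot)$ in $L^2(0,\overline T)$, each moment equation passes to the weak limit. Finally, $1_{(0,T_n)}(Su_{N_n}(T_n)-b)$ converges weakly to $1_{(0,T)}(Su-b)$ along the subsequence. □

## 5. Shortening of neutral controls

In this section we use symmetric intervals and write $\mathcal N_t=\mathcal N([-t,t])$. We estimate the distance from $v\in\mathcal N_t$ to $\mathcal N_{t-h}$ by duality.

To a function $f\perp\mathcal N_{t-h}$ we attach an operator whose singular values decay like $1/n$. On neutral controls it acts as a Fourier multiplier with value $\langle v,f\rangle$ at zero, and it can be iterated about $1/h$ times. Comparing determinants then gives $\langle v,f\rangle=O(h)$.

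Fix $t>0$ and $f,u\in L^2(-t,t)$. For $w\in L^2(-t,t)$ put
$$\gamma_w(p)=\langle w(\cdot+p),f\rangle,\qquad \gamma_w^+=1_{(0,\infty)}\gamma_w,\qquad\gamma_w^-=1_{(-\infty,0)}\gamma_w .$$
The function $\gamma_w$ is supported in $[-2t,2t]$. It is the convolution of $w$ with $\overline{f(-\cdot)}$, so $u*\gamma_w=w*\gamma_u$. This identity uses that the control is scalar. It allows us to define
$$Kw=u*\gamma_w^+-w*\gamma_u^+=-u*\gamma_w^-+w*\gamma_u^-. \tag{4}$$
The first expression vanishes to the left of $-t$, and the second to the right of $t$. Hence $K$ maps $L^2(-t,t)$ into itself.

LEMMA 5.1 (SINGULAR VALUES) *There is an absolute constant $c_0$ such that*
$$s_n(K)\le \frac{c_0\,t\,\|f\|\,\|u\|}{n}\qquad(n\in\mathbb N).$$

**Proof.** Since $s_{2n-1}(L_1+L_2)\le s_n(L_1)+s_n(L_2)$, we can treat the two terms of the first expression in (4) separately.

The map $w\mapsto\gamma_w^+$ into $L^2(0,2t)$ has Hilbert–Schmidt norm at most $\sqrt{2t}\,\|f\|$. The map $\gamma\mapsto u*\gamma$ on $L^2(0,2t)$ has Hilbert–Schmidt norm $\sqrt{2t}\,\|u\|$. Their product has trace norm at most $2t\|f\|\|u\|$, which gives the estimate for the first term.

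The map $w\mapsto w*\gamma_u^+\in L^2(-t,3t)$ is a restriction of convolution with $\gamma_u^+$ on the circle $\mathbb R/4t\mathbb Z$. That operator is normal, with eigenvalues
$$\kappa_n=\int_0^{2t}\gamma_u(p)e^{-i\pi np/(2t)}\,dp,\qquad n\in\mathbb Z.$$
On $[-2t,2t]$ we have $\gamma_u(p)=\sum_l a_le^{i\pi lp/(2t)}$, where
$$a_l=\frac1{4t}\,\hat u\Big(\frac{\pi l}{2t}\Big)\overline{\hat f\Big(\frac{\pi l}{2t}\Big)}.$$
Parseval's identity and the Cauchy–Schwarz inequality give $\sum|a_l|\le\|f\|\|u\|$. Termwise integration yields
$$\kappa_n=2t\,a_n+\frac{4it}{\pi}\sum_{l-n\text{ odd}}\frac{a_l}{l-n}.$$
Apply (F2) to the even-indexed and odd-indexed parts of $(a_l)$. It follows that at most $Ct\|f\|\|u\|/\delta$ of the numbers $|\kappa_n|$ exceed $\delta$. This is the estimate for the second term. □

LEMMA 5.2 (ACTION ON NEUTRAL CONTROLS) *Let $0<h<t$, $u\in\mathcal N_t$ and $f\perp\mathcal N_{t-h}$.*

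*(a) If $0<a\le t-h$, then $K\mathcal N_a\subset\mathcal N_{a+h}$.*

*(b) If $g,w\in\mathcal N_{t-h}$, then $g*Kw=w*Kg$.*

**Proof.** (a) Let $w\in\mathcal N_a$. For $|p|\le t-h-a$ we have $w(\cdot+p)\in\mathcal N_{t-h}$, and hence $\gamma_w(p)=0$. By Lemma 3.1(b), the first expression in (4) belongs to $\mathcal N([-a-h,3t])$, and the second belongs to $\mathcal N([-3t,a+h])$. Now apply Lemma 3.1(a).

(b) By (4),
$$g*Kw-w*Kg=u*(g*\gamma_w^+-w*\gamma_g^+).$$
We show that the bracket vanishes. Fix $q\in\mathbb R$, and let the subscripts $<$ and $>$ denote multiplication by $1_{(-\infty,q)}$ and $1_{(q,\infty)}$. Fubini's theorem gives
$$(g*\gamma_w^+)(q)=\int_{-\infty}^qg(s)\gamma_w(q-s)\,ds=\langle(w*g_<)(\cdot+q),f\rangle.$$
Thus the value of the bracket at $q$ is $\langle z(\cdot+q),f\rangle$, where
$$z=w*g_<-g*w_<=-w*g_>+g*w_>.$$
For large $R$, the first expression lies in $\mathcal N([-R,q+t-h])$, and the second lies in $\mathcal N([q-t+h,R])$. Hence $z(\cdot+q)\in\mathcal N_{t-h}$, so it is orthogonal to $f$. □

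THEOREM 5.1 (SHORTENING) *Let $g\in\mathcal N_\ell$ and $\xi_0\in\mathbb R$ satisfy $\hat g(\xi_0)=1$. Let $t>\ell$, $r=(t-\ell)/2$ and $0<h\le r$. Then every $v\in\mathcal N_t\cap H^1(\mathbb R)$ satisfies*
$$\operatorname{dist}(v,\mathcal N_{t-h})\le c\,\Big(\frac tr\Big)^{3/2}\|g\|_1^{2h/r}\;h\,\|v'-i\xi_0v\|,$$
*where $c$ is an absolute constant.*

**Proof.** Multiplying $k$ by $e_{-\xi_0}$ multiplies all neutral controls by $e_{-\xi_0}$. So we may assume $\xi_0=0$.

It suffices to estimate $\langle v,f\rangle$ for $f\in L^2(-t,t)$ with $\|f\|=1$ and $f\perp\mathcal N_{t-h}$. Form $K$ with this $f$ and with $u=v'\in\mathcal N_t$.

The function $M=\widehat{Kg}/\hat g$ is holomorphic near zero. By Lemma 5.2(b), near zero we have
$$\widehat{Kw}=M\hat w\qquad\text{for all }w\in\mathcal N_{t-h}. \tag{5}$$
Since $\int u=0$, $\int g=1$ and $\gamma_u=\gamma_v'$, integration of (4) gives
$$M(0)=-\int_0^\infty\gamma_u(p)\,dp=\gamma_v(0)=\langle v,f\rangle. \tag{6}$$

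Let $n=\lfloor r/h\rfloor$. For $0\le j<n$, let $p_j$ and $q_j$ be the orthonormal Legendre polynomials of $L^2(-r,r)$ and $L^2(-t,t)$, respectively. The leading coefficient of $q_j$ is $(r/t)^{j+1/2}$ times that of $p_j$.

We have $g*p_j\in\mathcal N_{t-r}$. By Lemma 5.2(a),
$$K^i(g*p_j)\in\mathcal N_{t-r+ih}\subset\mathcal N_{t-h}\qquad(0\le i<n).$$
Hence (5) can be applied $n$ times, and $w_j=K^n(g*p_j)$ satisfies $\hat w_j=M^n\hat g\,\hat p_j$ near zero.

The function $\hat p_j$ has a zero of order $j$ at the origin. So the moments of $w_j$ of order less than $j$ vanish, and its moment of order $j$ is $M(0)^n$ times that of $p_j$. Consequently,
$$\langle w_j,q_i\rangle=0\quad(i<j),\qquad \langle w_j,q_j\rangle=M(0)^n(r/t)^{j+1/2}.$$

The matrix $(\langle w_j,q_i\rangle)$ is therefore triangular. Convolution with $g$ has norm at most $\|g\|_1$. From (F1), Lemma 5.1 and $n!\ge(n/e)^n$ we obtain
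$$|M(0)|^{n^2}\Big(\frac rt\Big)^{n^2/2}=\big|\det(\langle w_j,q_i\rangle)\big|\le\pi_n(K)^n\|g\|_1^n\le\Big(\frac{e\,c_0\,t\,\|v'\|}{n}\Big)^{n^2}\|g\|_1^n.$$
Take the root of order $n^2$ and use (6), $1/n\le2h/r$ and $\|g\|_1\ge1$. The assertion follows with $c=2ec_0$. □

## 6. Absolute continuity of the minimal energy

In the next two lemmas we assume $\tau<\infty$. Let $E_t$ be the orthogonal projection onto $\mathcal N_t$. By Lemma 3.1(a), this family is increasing and strongly right-continuous, with $E_0=0$.

The Fourier transform of a nonzero neutral control is nonzero almost everywhere, so its translates span $L^2(\mathbb R)$. Hence $E_t$ tends strongly to the identity as $t\to\infty$, and $(E_t)$ is a spectral family.

Let $\sigma_v$ be the measure with distribution function $\|E_tv\|^2$. Since $E_tv$ depends only on $v|_{(-t,t)}$, this makes sense for locally square integrable $v$. We abbreviate $\sigma_{e_\xi}$ to $\sigma_\xi$.

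LEMMA 6.1 (CUT-OFF) *Let $\chi$ have compact support and Lipschitz constant $L$, and be locally constant outside a compact set $F$. Put $Y=\int\chi(t)\,dE_t$. For $v\in H^1_{\rm loc}(\mathbb R)$ we have $Yv\in H^1(\mathbb R)$ and*
$$\|(Yv)'-Yv'\|^2\le27L^2\sigma_v(F).$$

**Proof.** After changing $v$ outside a large interval, we may assume $v\in H^1(\mathbb R)$. For $\varepsilon>0$ put
$$V_\varepsilon v=v(\cdot+\varepsilon),\qquad \Delta_l=E_{(l+1)\varepsilon}-E_{l\varepsilon}\quad(l\ge0),\qquad\Delta_{-1}=0.$$
Both $V_\varepsilon$ and its adjoint map $\mathcal N_t$ into $\mathcal N_{t+\varepsilon}$. Therefore $\Delta_iV_\varepsilon\Delta_l=0$ for $|i-l|\ge2$.

For the commutator $D=V_\varepsilon Y-YV_\varepsilon$ we have
$$D\Delta_l=V_\varepsilon\big(Y-\chi(l\varepsilon)\big)\Delta_l-\big(Y-\chi(l\varepsilon)\big)V_\varepsilon\Delta_l.$$
This operator has norm at most $3L\varepsilon$. It vanishes unless $[(l-1)\varepsilon,(l+2)\varepsilon]$ meets $F$. Its range lies in that of $\Delta_{l-1}+\Delta_l+\Delta_{l+1}$, so the vectors $D\Delta_lv$ are orthogonal within each residue class of $l$ modulo 3. Thus
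$$\|Dv\|^2\le27L^2\varepsilon^2\,\sigma_v(F+[-2\varepsilon,2\varepsilon]).$$
Divide the identity $(V_\varepsilon-1)Yv=Y(V_\varepsilon-1)v+Dv$ by $\varepsilon$ and let $\varepsilon\to0$. □

For $I=(t,t+h]$ we write $3I=(t-h,t+2h]$.

LEMMA 6.2 *Let $t_0>\tau/2$. There are $h_0>0$, $\xi_0\in\mathbb R$ and a constant $C_1$, the last depending only on $\tau/t_0$, with the following property.*

*Let $I=(t,t+h]$ with $t\ge t_0$ and $0<h\le h_0$. Let $F_-\subset(t-h,t)$ and $F_+\subset(t+h,t+2h)$ be compact sets, each of Lebesgue measure at least $h/2$. Then for all $\xi\in\mathbb R$,*
$$\sigma_\xi(I)\le C_1h^2(\xi-\xi_0)^2\sigma_\xi(3I)+C_1\sigma_\xi(F_-\cup F_+). \tag{7}$$

**Proof.** Let $\ell$ be the midpoint of $\tau/2$ and $t_0$. Choose $g\in\mathcal N_\ell$ and $\xi_0$ with $\hat g(\xi_0)=1$. Put $r_0=(t_0-\ell)/2$, and choose $h_0$ such that $3h_0\le r_0$ and $\|g\|_1^{6h_0/r_0}\le2$. Theorem 5.1 gives
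$$\operatorname{dist}(w,\mathcal N_{t-h})\le Ch\|w'-i\xi_0w\|\qquad\text{for }w\in\mathcal N_{t+2h}\cap H^1(\mathbb R),$$
where $C$ depends only on $\tau/t_0$.

Let $\chi$ be the compactly supported primitive of $1_{F_-}/|F_-|-1_{F_+}/|F_+|$. Then $1_I\le\chi\le1_{3I}$, and Lemma 6.1 applies with $L=2/h$ and $F=F_-\cup F_+$.

The function $w=Ye_\xi$ lies in $\mathcal N_{t+2h}$ and is orthogonal to $\mathcal N_{t-h}$. Hence
$$\sigma_\xi(I)\le\|w\|^2\le C^2h^2\|w'-i\xi_0w\|^2\le2C^2h^2\Big((\xi-\xi_0)^2\sigma_\xi(3I)+\frac{108}{h^2}\sigma_\xi(F)\Big).\qquad\square$$

We can now prove the main result.

THEOREM 6.1 (ABSOLUTE CONTINUITY) *Assume (H0) and (H1). There is a nonnegative $\rho\in L^1(\underline T,\overline T)$, vanishing below $\tau$, such that for all $T\in[\underline T,\overline T]$,*
$$\varphi(T)=\varphi(\underline T)-\int_{\underline T}^T\rho(t)\,dt-\begin{cases}\|\Pi_\tau u_0\|^2&\text{if }\underline T<\tau\le T,\\ 0&\text{otherwise.}\end{cases}$$
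*Moreover, $T\mapsto\Pi_T$ is strongly right-continuous, and it is strongly continuous at every $T\ne\tau$.*

**Proof.** Right-continuity follows from Lemma 3.1(a). Since $\Pi_T=0$ for $T<\tau$, we may assume $\tau<\infty$.

Fix $\xi$ and $t_0>\tau/2$. Let $\sigma^{ac}_\xi$ be the absolutely continuous part of $\sigma_\xi$, and let $Z$ be a Lebesgue null set that carries the singular part.

Divide an interval $(p,q]\subset(t_0,\infty)$ into equal intervals of length $h\le h_0$. For each of them choose $F_-$ and $F_+$ disjoint from $Z$, which is possible by inner regularity. Summing (7) gives
$$\sigma_\xi((p,q])\le O(h^2)+2C_1\sigma_\xi^{ac}((p-h,q+h]).$$
Letting $h\to0$, we obtain $\sigma_\xi\le2C_1\sigma_\xi^{ac}$ on $(t_0,\infty)$. Since $t_0$ is arbitrary, $\sigma_\xi$ is absolutely continuous on $(\tau/2,\infty)$.

Translation multiplies $e_\xi$ by a constant of modulus one. Hence
$$\|\Pi_Te_\xi\|=\|E_{T/2}e_\xi\|. \tag{8}$$
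Let $Z'\subset(\tau,R]$ be a Borel null set, where $R<\infty$. By (8), the projection $\int_{Z'}d\Pi_T$ annihilates every $e_\xi$. Its range lies in $L^2(0,R)$, where the exponentials are complete. So this projection is zero.

Thus the spectral measure of $(\Pi_T)$ is absolutely continuous apart from a possible atom at $\tau$. Together with (3), this proves the theorem. □

REMARK 6.1 For Example 2.1, the last assertion is an approximation theorem. Let $T>\tau$ and $f\in L^2(0,T)$. If $f$ belongs to the closed span of the $e^{-\lambda_jt}$ in $L^2(0,T')$ for every $T'<T$, then it belongs to their closed span in $L^2(0,T)$. Indeed, $\bar f$ is orthogonal to every $\mathcal N([0,T'])$, and hence to $\mathcal N([0,T])$.

REMARK 6.2 A convergent series of decreasing absolutely continuous functions is absolutely continuous. The conclusion about $\varphi$ therefore extends to orthogonal sums of single-input systems with a common critical time. An example is a square membrane of side $\pi$ controlled along one side. Its $l$-th transversal mode has the frequencies $\pm\sqrt{j^2+l^2}$, $j\in\mathbb N$, and the critical time $2\pi$.

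## 7. Uniform convergence for the discretized problems

Let $\mathcal T$ be the interval $[\underline T,\overline T]$, with the point $\tau$ removed if $\tau>\underline T$.

THEOREM 7.1 (UNIFORM CONVERGENCE) *Assume (H0) and (H1). The function $\omega$ and the $L^2$-valued function $u_\infty$ are continuous at every point of $\mathcal T$. On compact subsets of $\mathcal T$, we have $\omega_N\to\omega$ and $u_N\to u_\infty$ uniformly.*

**Proof.** Let $T_n\to T\in\mathcal T$ in $[\underline T,\overline T]$, and let $N_n\to\infty$ in $\mathbb N\cup\{\infty\}$. By (3) and Theorem 6.1, the controls
$$u_0+\Pi_{T_n}\big(u_\infty(T)-u_0\big)\in U(T_n)$$
converge to $u_\infty(T)$. Hence $\limsup\omega_{N_n}(T_n)\le\omega(T)$.

Lemma 4.1 and uniqueness now give $\omega_{N_n}(T_n)\to\omega(T)$ and weak convergence of $u_{N_n}(T_n)$ to $u_\infty(T)$. The functions $1_{(0,T_n)}(Su_{N_n}(T_n)-b)$ converge weakly, and their norms converge to the norm of the limit. So they converge strongly, and (2) gives $u_{N_n}(T_n)\to u_\infty(T)$ in $L^2$.

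The choice $N_n=\infty$ proves continuity. Uniform convergence follows by compactness. □

Suppose that the exponentials in Example 2.1 satisfy the Riesz condition of Gugat (1999) on $(0,\underline T)$. Convolving a biorthogonal function with a short function that removes its one nonzero moment shows that $\tau\le\underline T$. In that case $\mathcal T$ is the whole interval.

Assume now that $\omega(T)\le0$ for some $T\in[\underline T,\overline T]$, and put
$$T_N^*=\inf\{T\in[\underline T,\overline T]:\omega_N(T)\le0\},\qquad T^*=T^*_\infty .$$

COROLLARY 7.1 (TIME-MINIMAL CONTROL) *Assume (H0), (H1) and $T^*\notin\{\underline T,\tau\}$. Then $\omega(T^*)=0$, and $u_\infty(T^*)$ is the only control $u\in U(T^*)$ with $J(T^*,u)\le0$. Moreover, $T_N^*\to T^*$ and $u_N(T_N^*)\to u_\infty(T^*)$ in $L^2$.*

**Proof.** Continuity at $T^*$ gives $\omega(T^*)=0$. Hence every control $u\in U(T^*)$ with $J(T^*,u)\le0$ solves $P_\infty(T^*)$.

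The numbers $T_N^*$ increase to a limit $T'\le T^*$. There are $T_N\to T'$ with $\omega_N(T_N)\le0$, so Lemma 4.1 gives $\omega(T')\le0$. Thus $T'=T^*$, and Theorem 7.1 gives the convergence of the controls. □

## 8. A Hölder condition

The Hölder estimate of Gugat (1999) assumes regularity of the optimal solution. For a smaller exponent, it is enough to have one regular feasible control.

THEOREM 8.1 *Assume (H0), (H1), $\underline T>\tau$, and $u_0\in H^\nu(\mathbb R)$ for some $\nu>0$. Then $\varphi$ is Hölder continuous on $[\underline T,\overline T]$ with exponent $\theta\nu/(1+\nu)$, where $\theta\in(0,1)$ depends only on $\tau/\underline T$.*

**Proof.** Apply Lemma 6.2 with $t_0=(\tau+\underline T)/4$. Choose $h_1>0$ such that
$$h_1\le\min\{h_0,\ \underline T/2-t_0\},\qquad C_1h_1^2(1+|\xi_0|)^2\le\tfrac12 .$$
If $I\subset(t_0,\infty)$ and $|I|\le h_1/(1+|\xi|)$, then (7) gives
$$\sigma_\xi(I)\le\tfrac12\sigma_\xi(3I)+C_1\big(\sigma_\xi(3I)-\sigma_\xi(I)\big).$$
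Thus $\sigma_\xi(I)\le3^{-\theta}\sigma_\xi(3I)$, where $3^{-\theta}=(C_1+\frac12)/(C_1+1)$.

Let $\underline T\le T<T+h\le\overline T$. Start from $I=(T/2,(T+h)/2]$ and iterate until the length exceeds $h_1/(1+|\xi|)$. Using $\sigma_\xi((0,t])\le2t$ and (8), we obtain
$$\|(\Pi_{T+h}-\Pi_T)e_\xi\|^2\le C\big((1+|\xi|)h\big)^\theta,$$
with $C$ independent of $\xi$, $T$ and $h$.

Split the Fourier integral of $u_0$ at $|\xi|=R\ge1$. By (3) and the Cauchy–Schwarz inequality,
$$\big(\varphi(T)-\varphi(T+h)\big)^{1/2}=\|(\Pi_{T+h}-\Pi_T)u_0\|\le C\big(Rh^{\theta/2}+R^{-\nu}\big).$$
For $h\le1$, the choice $R=h^{-\theta/(2+2\nu)}$ proves the assertion. □

## 9. Sharpness of the results

The exceptional time in Theorems 6.1 and 7.1 cannot be omitted.

EXAMPLE 9.1 Take the frequencies of a string, $\lambda_j=ij$ for $j\in\mathbb Z\setminus\{0\}$, and the moments of $u_0=1_{(0,\pi)}$. Then $\tau=2\pi$, and $\mathcal N([0,2\pi])$ consists of the constants. Hence $\varphi=\pi$ on $[\pi,2\pi)$, while $\varphi(2\pi)=\pi/2$.

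The discretized value functions are continuous, so they do not converge uniformly. For $S=1$, $b=0$ and $\pi/2<\beta^2<\pi$, there are infinitely many time-minimal controls.

The choice of norm also matters. For $\lambda_j=ij$, $j\in\mathbb Z$, and the moments of $1_{(0,2\pi)}$, the minimal $L^\infty$-norm is $1/\lfloor T/2\pi\rfloor$, which has infinitely many jumps.

Finally, the number of jumps is not bounded in terms of the number of inputs. Consider transport on a circle, with one point control and one distributed actuator:
$$\dot x_n=inx_n+u_1-\alpha_nu_2,\qquad n\in\mathbb Z. \tag{9}$$

THEOREM 9.1 (TWO INPUTS) *There are a positive sequence $(\alpha_n)\in l^2$ and an initial state in $l^2$ for which the minimal energy of (9) is finite for $T\ge\pi$ and jumps at every time $T_m=\pi(1+2^{1-m})$, $m\ge2$.*

**Proof.** A pair $(u_1,u_2)$ is neutral if and only if $\hat u_1(n)=\alpha_n\hat u_2(n)$ for all $n$. For $m\ge2$ put
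$$W_m(z)=e^{-izT_m/2}\sin(\pi z/2)\sin\big(2^{-m}\pi(z-1)\big).$$
Its zeros are simple and form the set $\Lambda_m=2\mathbb Z\cup(1+2^m\mathbb Z)$. On this set, $|W_m'|$ is bounded above and away from zero.

*Step 1: the coefficients.* We choose increasing integers $R_m$ and decreasing numbers $\varepsilon_m>0$. Let
$$\Gamma_m=\{n\in\Lambda_m:|n|>R_m\},\qquad p_m(z)=\prod_{n\in\Lambda_m,\ 0<|n|\le R_m}(z-n),\qquad d_m=\deg p_m.$$
With $\Gamma_1=\mathbb Z$, $R_1=d_1=0$ and $\varepsilon_1=1$, set
$$\alpha_n=\varepsilon_m(1+|n|)^{-d_m-1}\qquad\text{for }n\in\Gamma_m\setminus\Gamma_{m+1}.$$

At stage $m\ge2$, first choose $R_m>R_{m-1}$ so that $d_m>d_{m-1}$. This fixes $\alpha_n$ outside $\Gamma_m$, and there $\alpha_n\ge\varepsilon_{m-1}(1+|n|)^{-d_m}$.

Write $p=p_m$ and $W=W_m$. Below, $C$ denotes constants that are independent of $\varepsilon_m$ and of all later choices. Whatever those choices are, Bessel's inequality gives
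$$\sum_{n\in\Gamma_m}|p(n)\alpha_n\hat u_2(n)|\le C\varepsilon_m\|u_2\|\qquad\text{for }u_2\in L^2(0,T_m). \tag{10}$$

*Step 2: neutral pairs of shorter duration.* Let $(u_1,u_2)$ be neutral on $[0,T]$ with $T<T_m$. Let $\eta\in C_c^\infty(0,T_m-T)$ be nonnegative with integral one.

The function $p\hat u_1\hat\eta$ is the Fourier transform of an element of $C_c^\infty(0,T_m)$. Hence $p\hat u_1\hat\eta/W=O(|z|^{-2})$ on the circles $|z|\in\mathbb N+\frac12$, and the sum of its residues is zero. Let $\eta$ tend to the Dirac measure at zero. By (10) and dominated convergence,
$$\frac{p(0)\hat u_1(0)}{W'(0)}=-\sum_{n\in\Gamma_m}\frac{p(n)\alpha_n\hat u_2(n)}{W'(n)}.$$
Therefore
$$|\hat u_1(0)|\le C\varepsilon_m\|u_2\|. \tag{11}$$

*Step 3: a neutral pair of duration $T_m$.* Given $u_2\in L^2(0,T_m)$, define
$$G(z)=\frac{p(0)W(z)}{W'(0)z}+\sum_{n\in\Gamma_m}p(n)\alpha_n\hat u_2(n)\frac{W(z)}{W'(n)(z-n)}.$$
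The functions $W(z)/(z-n)$, $n\in\Lambda_m$, are the Fourier transforms of a bounded family in $L^2(0,T_m)$. So the series converges by (10).

Since $G$ vanishes at the zeros of $p$, we have $G/p=\hat u_1$ with $u_1\in L^2(0,T_m)$ and $\|u_1\|\le C\|G\|$. By construction,
$$\hat u_1(0)=1,\qquad \hat u_1(n)=\alpha_n\hat u_2(n)\quad(n\in\Gamma_m).$$
The lower bound for $\alpha_n$ shows that $(\hat u_1(n)/\alpha_n)_{n\notin\Gamma_m}$ has $l^2$-norm at most $C\|G\|$.

All but finitely many integers outside $\Gamma_m$ are odd, and $T_m>\pi$. By the Ingham–Haraux theorem (see Komornik and Loreti, 2005, Chapter 4), the corresponding exponentials form a Riesz sequence in $L^2(0,T_m)$. Let $w$ be the function of least norm in this space with $\hat w(n)=\hat u_1(n)/\alpha_n$ for $n\notin\Gamma_m$.

The map $u_2\mapsto w$ is affine. Its constant term has norm at most $C$, and its linear part has norm at most $C\varepsilon_m$. For small $\varepsilon_m$ it has a fixed point. This gives a neutral pair on $[0,T_m]$ with $\hat u_1(0)=1$ and $\|u_2\|\le2C$. Choose $\varepsilon_m$ so small that this pair violates (11).

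*Step 4: the initial state.* Inequality (11) is preserved under $L^2$-limits. Hence for each $m$ there is a nonzero $f_m\in\mathcal N([0,T_m])$ that is orthogonal to all $\mathcal N([0,T])$ with $T<T_m$.

The pair $f_m$ does not vanish identically on $(0,\pi)$. Otherwise its small translates to the left would belong to those spaces and converge to $f_m$.

By Baire's theorem there is $u_0\in L^2(0,\pi)^2$ that is orthogonal to no $f_m$. Take the initial state that $u_0$ steers to rest. Formula (3) holds for (9) as well, and it shows that $\varphi$ jumps at every $T_m$. □
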